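# Priority Service for Deferrable Electric Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loads that differ only in value are served efficiently in order of value. Loads that differ only in deadline are served efficiently in order of deadline. We study loads that differ in both, in the forward market of Bitar and Xu, where all loads are present from the first period and charging rates are unrestricted. We prove that if supply conditions are independent across periods, then a single priority list, fixed before any supply is observed, is optimal among all causal scheduling policies. The list is found by a one-dimensional recursion, and it attains the welfare of a supplier who owns a lossless battery of unlimited capacity. Under the same assumption, we give non-discriminatory forward prices that make truth-telling a dominant strategy for infinitesimal consumers. Utilities may be concave, marginal values may lie below the cost of firm supply, and that cost may be convex, time-varying and random. For integer-valued supply with full support, we show that independence is essentially necessary for fixed lists to be optimal. Finally, for finite irreducible Markov supply, and for supply driven by independent forecast revisions of bounded size and range, we show that an unlimited battery adds only $O(\log N)$ welfare over $N$ periods.

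## I. Introduction

Wind and solar energy must be used when it is produced, unless it can be stored. Deferrable loads offer a partial substitute for storage, since a surplus can be given now to a vehicle that leaves later. The substitute appears imperfect. Energy in a battery can still be directed to anyone, whereas energy in a vehicle cannot be taken back. A supplier who serves loads early must therefore choose whom to serve before learning how scarce energy will be. This paper asks how that choice should be made, and how much is lost by making it early.

### A. The Current Approaches to Service Differentiation

Two special cases have simple answers. In the *priority service* of Chao and Wilson [2], consumers differ in value, cannot defer, and are served in order of value. In the *deadline differentiated service* of Bitar and Xu [1], consumers can defer, and everyone values energy at no less than the constant price $c_0$ of firm supply. All demand is then served, and earliest-deadline-first (EDF) scheduling is optimal. In both cases, a fixed ranking and a menu of forward prices yield an efficient market.

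Neither answer applies when deferrable demand is price elastic. The supplier must then weigh an urgent load of low value against a patient load of high value, and the natural dynamic program has a state variable for every deadline. Incentives also break down. Bitar and Xu observe that their mechanism can be manipulated when utilities are concave or values are below $c_0$. They also leave time-varying firm prices as an open direction.

### B. A Priority Service Approach

We show that under independent supply a fixed ranking remains exactly optimal. In general it is neither the value order nor the deadline order.

**Example 1** (Electric vehicle charging). Three vehicles each need one unit of energy. Their (deadline, value) pairs are $(1,3)$, $(2,5)$ and $(3,8)$. Firm supply is too expensive to use. Solar output is independent across periods, and in periods 2 and 3 it is equally likely to be zero or one unit. Theorem 1 gives the optimal ranking $(2,5),(1,3),(3,8)$. The most urgent vehicle is second, and the most valuable is last. □

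**Market Operation.** The market runs in three steps.

**Step 1** (Mechanism design). The supplier announces how it will price and schedule contracts indexed by a deadline $k$ and a refund $v$. Such a contract promises delivery by period $k$, or else a payment of $v$ per kWh.

**Step 2** (Consumer reporting). Each consumer submits finitely many orders for these contracts.

**Step 3** (Pricing and delivery). The supplier collects a price $p(k,v)$ per kWh and ranks the orders once. In each period, energy goes to the highest ranked orders that are unfilled and unexpired.

### C. Summary of Main Results

As in [1], the market clears once, all loads are present from period 1, and there are no charging rate limits.

- **Scheduling.** With independent supply conditions, a fixed priority list is optimal, and an unlimited battery adds no welfare (Theorem 1). This gives an exact polynomial algorithm for scheduling weighted unit jobs with deadlines under independent random capacities (Corollary 1).
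- **Pricing.** Under the same assumption, explicit forward prices support the list as an efficient competitive equilibrium. Truth-telling is a dominant strategy and gives a riskless surplus (Theorems 2 and 3).
- **Necessity.** For integer-valued supply with full support, suppose that every demand admits an optimal fixed list. Then, from period 3 on, supply has the same conditional law after every nonzero history (Theorem 4).
- **Correlated supply.** Suppose firm costs are deterministic. For finite irreducible Markov supply, and for independent forecast revisions of bounded size and range, an unlimited battery adds $O(\log N)$ welfare, uniformly in the demand (Theorems 5 and 6). These two results concern scheduling only.

All proofs are in the appendices.

### D. Related Work

Structural results for stochastic deadline scheduling with heterogeneous jobs typically give partial priority orders. Examples are the rule of Xu, Pan and Tong [4] and the priority graphs of Fu and van der Schaar [5]. Jeon, Tong and Zhao [6] review this literature and derive threshold policies for one deferrable load. These models include features that ours does not, such as arrivals or rate limits. Optimal lists are known under special conditions on the deadlines [7], [8]. To our knowledge, the optimality of a fixed list for arbitrary values and deadlines is new.

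Several ingredients have precedents. Our battery benchmark is an inventory rationing problem, and its reserve levels go back to Topkis [9]. Hanser [10] relates such levels to priority service with physical storage. Wang and Toktay [11] obtain bounds in an inventory model by allowing early deliveries to be reallocated. Theorem 1 says that the analogous relaxation is exact here. The view of flexible loads as a virtual battery is developed in [12] for loads that must all be served. Our refund contract is a deadline version of the insured and callable contracts of [2], [3]. The proofs for correlated supply use Markov chain splitting [13] and comparisons in the spirit of intertwining [14].

## II. Model of Demand

Periods are indexed by $t=1,\dots,N$. There is a continuum of infinitesimal consumers with finitely many types.

**Definition 1** (Consumer type). A type is a pair $(k,U)$. A consumer of this type obtains utility $U(A)$, where $A$ is the energy she receives in periods $1,\dots,k$.

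**Assumption 1.** For each type there are quantities $0=q_0<q_1<\dots<q_J$ and marginal values $v_1>\dots>v_J>0$ such that $U\le \hat U$, with equality at every $q_j$. Here $\hat U(0)=0$, and $\hat U$ has slope $v_j$ on $[q_{j-1},q_j]$ and is constant beyond $q_J$.

The utilities of [1] are the case $J=1$. The assumption also covers every continuous, nondecreasing, eventually constant utility with $U(0)=0$ and finitely many linear pieces, concave or not. It places no lower bound on the $v_j$ in terms of the cost of supply.

**Definition 2** (Orders and truth-telling). An *order* $(k,v,q)$ requests $q$ kWh by period $k$, with a refund of $vq$ if it is not filled. A consumer may submit any finite collection of orders. She is *truth-telling* if she submits $(k,v_j,q_j-q_{j-1})$ for $j=1,\dots,J$.

Refund levels are chosen from a finite set of positive numbers that contains all the marginal values. Orders with the same $(k,v)$ form a *class*. The *book* $x$ records the aggregate quantity $x(k,v)$ of each class. No single consumer affects the book.

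Let $g_k(u)$ be the largest total value of at most $u$ kWh of orders with deadline $k$, where a kWh in class $(k,v)$ has value $v$. The function $g_k$ is concave and nondecreasing.

A consumer's *surplus* is her utility, plus her refunds, minus her payments.

## III. Model of Supply

Drawing $b\ge0$ kWh in period $t$ costs $C_t(b)$. The random function $C_t$ is convex, nondecreasing and $c_0$-Lipschitz, with $C_t(0)=0$. It is observed at the start of period $t$. The leading example is
$$C_t(b)=c_t\,(b-s_t)^+ ,\tag{1}$$
where $s_t\ge0$ is free intermittent supply and $c_t\in[0,c_0]$ is the firm price. Let $\mathcal F_t$ be the supplier's information in period $t$, which may include independent randomization.

**Assumption 2.** For each $t$, the function $C_t$ is independent of $\mathcal F_{t-1}$.

The laws of the $C_t$ may differ, and $s_t$ and $c_t$ may be dependent within a period. Assumption 2 is not needed in [1]. Section V shows why it is needed here and what remains true without it.

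### A. Feasible Scheduling Policies

A *scheduling policy* chooses, using $\mathcal F_t$, a draw $b_t$ and a division of at most $b_t$ kWh among the unfilled orders with deadlines $k\ge t$. Deliveries are irrevocable. Its *welfare* is the expected value of the filled orders minus the expected cost. Let $W^*$ be the supremum of welfare. Without loss, all policies are taken to be bounded.

**Definition 3** (Priority policy). A *list* is obtained by cutting each class into finitely many segments and ranking all the segments. A *priority policy* fixes a list before period 1 and always delivers energy to the highest ranked quantity that is unfilled and unexpired.

Within a class, orders receive fixed positions in $(0,1)$, spread uniformly by quantity. An order is filled, in full, as soon as the served fraction of its class reaches its position.

As a benchmark, give the supplier a lossless battery of unlimited capacity, initially empty. It can then postpone every delivery to the deadline. Its optimal welfare is
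$$W^{\rm bat}=\sup\ \mathbb E\sum_{t=1}^N\big[g_t(u_t)-C_t(b_t)\big],$$
over adapted $u_t,b_t\ge0$ such that $y_t=y_{t-1}+b_t-u_t\ge0$ and $y_0=0$. Every scheduling policy yields such a battery policy with at least the same welfare: let $u_t$ be the total delivered to orders with deadline $t$. Hence $W^*\le W^{\rm bat}$.

### B. Optimal Scheduling Policy

Set $V_{N+1}=0$. For $t=N,\dots,1$, define
$$
\begin{aligned}
F_t(w)&=\max_{0\le u\le w}\ \{g_t(u)+V_{t+1}(w-u)\}, && w\ge0,\\
J_t(y)&=\max_{b\ge \max\{0,-y\}}\ \{F_t(y+b)-C_t(b)\}, && y\in\mathbb R,\\
V_t(y)&=\mathbb E\,J_t(y).
\end{aligned}\tag{2}
$$
Let $V_{t+1}'$ denote the right derivative, and define the *reserve levels*
$$r_t(v)=\inf\{y\ge0:\ V'_{t+1}(y)\le v\}.$$

We build lists $\Lambda_t$ of the orders with deadlines at least $t$, starting from the empty list $\Lambda_{N+1}$.

> To obtain $\Lambda_t$, insert each class $(t,v)$ immediately after the first $r_t(v)$ kWh of $\Lambda_{t+1}$. Classes inserted at the same point are placed in decreasing order of $v$.

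Let $\pi^*$ be the priority policy with list $\Lambda_1$ and the following draws. In period $t$, let $y_{t-1}$ be the energy already delivered to orders with deadlines at least $t$. The draw $b_t$ is the smallest maximizer in the definition of $J_t(y_{t-1})$.

**Theorem 1** (A fixed list is optimal). Under Assumption 2, for every book, the priority policy $\pi^*$ has welfare
$$W^*=W^{\rm bat}=V_1(0).$$

Each insertion splits at most one existing segment, so a book with $K\ge1$ classes gives a list with at most $2K-1$ segments. Once loads know their ranks, the supplier can run $\pi^*$ by broadcasting one cutoff per period.

The intuition is as follows. The relative rank of two adjacent orders matters only if exactly one of them has been reached when the earlier one expires. In that event the set of waiting orders is known in advance, and by independence so is the law of future supply. The comparison can therefore be made at the outset.

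**Corollary 1** (Unit jobs). Consider $n$ indivisible unit jobs with arbitrary positive values and deadlines. Let costs be given by (1), with independent integer $s_t$ and deterministic $c_t$. Then a fixed permutation of the jobs is optimal among all causal policies. Given the laws of the $s_t$, the permutation and the optimal welfare can be computed in $O(Nn^2)$ arithmetic operations.

Taking $c_t$ above every value rules out firm supply. The corollary then covers, for example, weighted packets with a common release time and distinct deadlines on a memoryless erasure channel.

### C. Marginal Cost Pricing

Let $(u_t,b_t,y_t)$ be the process generated by $\pi^*$, where $u_t$ is the total delivered to orders with deadline $t$.

**Lemma 1** (Shadow prices). Under Assumption 2, there is an adapted process $\lambda_t\in[0,c_0]$ such that:

1. $u_t$ maximizes $g_t(u)-\lambda_tu$ over $u\ge0$, and $b_t$ maximizes $\lambda_tb-C_t(b)$ over $b\ge0$;
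2. for $t<N$, $\mathbb E[\lambda_{t+1}\mid\mathcal F_t]\le\lambda_t$, with equality on $\{y_t>0\}$.

The proof constructs $\lambda_t$ as a supergradient of $J_t$ at $y_{t-1}$. We set the forward prices to
$$p(k,v)=\mathbb E\min\{v,\lambda_k\}.\tag{3}$$
To complete the mechanism, an order in a class of zero aggregate quantity is filled in period $k$ if $v>\lambda_k$, and is otherwise left unfilled.

**Theorem 2** (Profit maximization). Suppose Assumption 2 holds, and fix the prices (3) computed from a book $x$. The pair $(x,\pi^*)$ maximizes the supplier's expected profit, net of refunds, over all books and scheduling policies. This profit is nonnegative.

**Remark 1.** If every refund exceeds $c_0$, then all reserve levels are zero. The list is EDF, every order is filled, and $p(k,v)=\mathbb E\lambda_k$ is a marginal cost of firm delivery by period $k$. For costs (1) with $c_t=c_0$, this is the deadline differentiated service of [1]. If all deadlines coincide, the list is the value order of [2].

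## IV. Incentive Compatibility and Efficiency

### A. Incentive Compatibility

A consumer may misreport quantities, values and deadlines. In particular, she may buy a cheap contract with a late deadline in the hope that it is filled early.

**Theorem 3** (Incentive compatibility). Suppose Assumptions 1 and 2 hold. Under $\pi^*$ and the prices (3), truth-telling maximizes every consumer's expected surplus, whatever the book. A truth-telling consumer receives, with probability one, the surplus
$$\sum_{j=1}^J(q_j-q_{j-1})\,\mathbb E(v_j-\lambda_k)^+\ \ge\ 0.\tag{4}$$

Since the truthful surplus is riskless, Jensen's inequality extends the result to consumers who maximize the expectation of any increasing concave function of surplus.

### B. Market Equilibrium and Efficiency

**Corollary 2.** Under Assumptions 1 and 2, the truthful book, the prices (3) and the policy $\pi^*$ form a competitive equilibrium: each consumer maximizes surplus, and a price-taking supplier maximizes profit. No causal allocation has higher expected utility net of cost, even if the planner knows all types and owns an unlimited battery.

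## V. Correlated Supply

### A. The Necessity of Independence

**Theorem 4** (Converse). Let $C_t(b)=c_0(b-s_t)^+$ with $c_0>0$, and let the supplier observe only current and past supply. Suppose $(s_1,\dots,s_N)$ takes values in $\{0,\dots,\bar s\}^N$, with every path having positive probability. If every book, with arbitrary positive refund levels, admits an optimal priority policy, then for each $2\le k<N$ the conditional law of $s_{k+1}$ is the same after all nonzero histories $(s_1,\dots,s_k)$.

The equality $W^*=W^{\rm bat}$ also needs independence. Let $s_1=1$ and $s_2=0$, and let $s_3$ be a fair zero-one variable revealed in period 2. Take $c_0=2$ and one kWh in each of the classes $(2,\frac12)$ and $(3,1)$. Then $W^*=1$, while $W^{\rm bat}=\frac54$.

### B. The Value of a Battery

Although such news can arrive in every period, its total effect is small in two standard models of correlation. In this subsection,
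$$C_t(b)=H_t\big((b-s_t)^+\big),\tag{5}$$
where each firm cost $H_t$ is deterministic, convex, nondecreasing and $c_0$-Lipschitz, with $H_t(0)=0$.

**Theorem 5** (Markov supply). Let $s_t=\psi(z_t)\ge0$, where the supplier observes an irreducible, time-homogeneous Markov chain $z_t$ on a finite set, started from a fixed state. There is a constant $\kappa$, depending only on the chain and $\psi$, such that
$$W^{\rm bat}-W^*\le\kappa\,c_0\log N$$
for every $N\ge2$, every book and all costs (5).

Periodic chains are allowed, so the state can include the time of day. The next model need not be stationary.

**Theorem 6** (Forecast revisions). Let $L\ge1$. Suppose that in each period $j$ the supplier observes a nonnegative vector $(\xi_{j,0},\dots,\xi_{j,L})$, where $\xi_{j,i}$ is energy that will arrive in period $j+i$. Thus $s_t=\sum_{i=0}^L\xi_{t-i,i}$, with $\xi_{j,i}=0$ for $j\le0$. If these vectors are independent and each has sum at most $\bar m$, then for every book and all costs (5),
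$$W^{\rm bat}-W^*\le5\,c_0L\bar m\,\lceil\log_2(16N)\rceil .$$

In both proofs, the supplier runs the list of Theorem 1 on an auxiliary independent supply and uses the real supply to honor the resulting commitments. The policies obtained need not be priority policies, and we do not claim that they are incentive compatible.

**Remark 2.** Deciding in advance which orders to fill, as firm contracts do, can lose order $\sqrt N$. Let the $s_t$ be independent and uniform on $\{0,2\}$, with sum $S_N$. Let the firm price be 2, and let the book be $2N$ kWh in class $(N,1)$. Then $W^*=\mathbb E S_N$. Committing to a quantity $q$ gives
$$q-2\,\mathbb E(q-S_N)^+=\mathbb ES_N-\mathbb E|S_N-q|=W^*-\Omega(\sqrt N).$$

## VI. Conclusion

Priority service and deadline differentiated service are two cases of one scheme. With independent supply conditions, a single list serves loads with arbitrary values and deadlines as well as an unlimited battery could, and refund contracts elicit the information needed to build it. Under correlation, fixed lists are not optimal in general. In the two correlated models studied here, however, the value of a battery is at most logarithmic in the horizon.

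We do not know whether the logarithm is necessary. Staggered arrivals and charging rate limits also remain outside the present analysis.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Let $X_t$ be the total quantity with deadlines at least $t$. By backward induction, $F_t$, $J_t$ and $V_t$ are concave and nondecreasing. On $[X_t,\infty)$, all three equal the total value of the orders with deadlines at least $t$. Consequently the maxima in (2) are attained, and for $y\le X_t$ the smallest maximizer $b$ satisfies $y+b\le X_t$. The functions $J_t$ and $V_t$ are $c_0$-Lipschitz, because a decrease in $y$ can be offset by an equal increase in $b$.

*Upper bound.* Every battery policy satisfies
$$g_t(u_t)-C_t(b_t)+V_{t+1}(y_t)\le J_t(y_{t-1}).\tag{6}$$
By Assumption 2, $\mathbb E[J_t(y_{t-1})\mid\mathcal F_{t-1}]=V_t(y_{t-1})$. Taking expectations and summing over $t$ gives $W^{\rm bat}\le V_1(0)$.

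*Initial segments of the list.* Label the points of $\Lambda_t$ as follows. A point of class $(t,v)$ has label $v$. The point at position $y$ of $\Lambda_{t+1}$ has label $V'_{t+1}(y)$. We have $V'_{t+1}(y)>v$ for $y<r_t(v)$, and $V'_{t+1}(y)\le v$ for $y\ge r_t(v)$. The labels are therefore nonnegative and nonincreasing along $\Lambda_t$.

Fix $w\le X_t$. The first $w$ kWh of $\Lambda_t$ consist of an initial segment of $\Lambda_{t+1}$, of some length $\varphi_t(w)$, and the most valuable $w-\varphi_t(w)$ kWh with deadline $t$. For any $u\in[0,w]$, the quantity
$$g_t(u)+V_{t+1}(w-u)-V_{t+1}(0)$$
is the integral of the labels over a subset of $\Lambda_t$ of length at most $w$. The first $w$ kWh maximize this integral. Hence
$$F_t(w)=g_t\big(w-\varphi_t(w)\big)+V_{t+1}\big(\varphi_t(w)\big).\tag{7}$$

*The priority policy.* We claim that at the start of period $t$, the filled orders with deadlines at least $t$ are exactly the first $y_{t-1}$ kWh of $\Lambda_t$. This holds for $t=1$. Suppose it holds for $t$.

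Insertions do not change the relative ranks of existing orders, so $\Lambda_t$ is the restriction of $\Lambda_1$ to deadlines at least $t$. After the deliveries of period $t$, the filled part of $\Lambda_t$ is therefore its first $w=y_{t-1}+b_t\le X_t$ kWh. Removing deadline $t$ leaves the first $y_t=\varphi_t(w)$ kWh of $\Lambda_{t+1}$. This proves the claim.

The filled orders with deadline $t$ have quantity $u_t=w-\varphi_t(w)$ and value $g_t(u_t)$. By (7) and the choice of $b_t$, equality holds in (6) in every period. The welfare of $\pi^*$ is thus $V_1(0)$, which proves Theorem 1. ■

For Corollary 1, backward induction shows that the functions in (2) are linear between consecutive nonnegative integers. Reserve levels and draws are therefore integers, and no job is split.

Let $\Delta_t(i)=V_t(i)-V_t(i-1)$. Let $f_t(i)$ be the $i$th largest of the values of the jobs with deadline $t$ and the numbers $\Delta_{t+1}(1),\dots,\Delta_{t+1}(X_{t+1})$, with $f_t(i)=0$ for $i>X_t$. By (7), $f_t(i)=F_t(i)-F_t(i-1)$. For costs (1) and $y\ge0$ we have $J_t'(y)=\min\{c_t,F_t'(y+s_t)\}$, so
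$$\Delta_t(i)=\mathbb E\min\{c_t,\ f_t(i+s_t)\}.$$
Each period requires one sort of at most $n$ numbers and at most $n$ sums of at most $n$ terms. ■

## Appendix B: Proofs of Lemma 1 and Theorem 2

Let $\lambda_t$ be any supergradient at $y_{t-1}$ of the concave function $J_t:\mathbb R\to\mathbb R$. Then $\lambda_t\in[0,c_0]$. For all $u,y,b\ge0$,
$$g_t(u)+V_{t+1}(y)-C_t(b)\le J_t(u+y-b)\le J_t(y_{t-1})+\lambda_t(u+y-b-y_{t-1}),$$
with equality at $(u_t,y_t,b_t)$. Varying $u$ and $b$ separately gives part 1. Varying $y$ shows that $y_t$ maximizes $V_{t+1}(y)-\lambda_ty$ over $y\ge0$. So $\lambda_t$ is at least the right derivative of $V_{t+1}$ at $y_t$. If $y_t>0$, it is also at most the left derivative.

By bounded convergence and Assumption 2, these one-sided derivatives are the conditional expectations, given $\mathcal F_t$, of the corresponding derivatives of $J_{t+1}$ at $y_t$.

We now select the supergradients forward in time. Let $\lambda_1$ be the right derivative of $J_1$ at zero. If $y_t=0$, let $\lambda_{t+1}$ be the right derivative of $J_{t+1}$ at zero. If $y_t>0$, write $\lambda_t$ as a convex combination of the two one-sided derivatives of $V_{t+1}$ at $y_t$, with $\mathcal F_t$-measurable weights. Let $\lambda_{t+1}$ be the same combination of the derivatives of $J_{t+1}$. This gives part 2. ■

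For Theorem 2, consider any book $\tilde x$, with value functions $\tilde g_t$. Expected profit equals welfare minus
$$\sum_{k,v}\tilde x(k,v)\big(v-p(k,v)\big)=\sum_{k,v}\tilde x(k,v)\,\mathbb E(v-\lambda_k)^+=\sum_t\mathbb E\max_{u\ge0}\{\tilde g_t(u)-\lambda_tu\}.$$
Let $(\tilde u_t,\tilde b_t,\tilde y_t)$ be the battery policy induced by any scheduling policy for $\tilde x$. With $\lambda_{N+1}=0$, the profit is at most
$$\mathbb E\sum_t\big[\lambda_t\tilde u_t-C_t(\tilde b_t)\big]=\mathbb E\sum_t\big[\lambda_t\tilde b_t-C_t(\tilde b_t)\big]+\mathbb E\sum_t\tilde y_t(\lambda_{t+1}-\lambda_t).$$
The last sum is nonpositive by Lemma 1. The profit is therefore at most
$$\sum_t\mathbb E\max_{b\ge0}\{\lambda_tb-C_t(b)\},$$
which is nonnegative. For $(x,\pi^*)$, every inequality is an equality, by Lemma 1 and $y_N=0$. ■

## Appendix C: Proofs of Theorem 3 and Corollary 2

By part 1 of Lemma 1, an order in class $(\ell,v)$ is filled if $v>\lambda_\ell$ and unfilled if $v<\lambda_\ell$. For classes of zero quantity, the same holds by definition. The expected charge per kWh, net of the refund, is thus
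$$p(\ell,v)-v\,\mathbb P(\text{unfilled})=\mathbb E\big[\lambda_\ell\mathbf 1_{\{\text{filled}\}}\big].\tag{8}$$

Consider a consumer of type $(k,U)$ who submits such an order. Let $I$ indicate that it is filled by her true deadline $k$. We show that (8) is at least $\mathbb E[\lambda_kI]$.

- If $\ell\le k$, then $I=\mathbf 1_{\{\text{filled}\}}$ is $\mathcal F_\ell$-measurable. Since $\lambda$ is a supermartingale, $\mathbb E[\lambda_\ell I]\ge\mathbb E[\lambda_kI]$.
- If $\ell>k$, then on $\{I=1\}$ a positive quantity with deadline $\ell$ has been served by period $k$. Hence $y_t>0$ on this event for all $k\le t<\ell$. Part 2 of Lemma 1 gives $\mathbb E[\lambda_\ell I]=\mathbb E[\lambda_kI]$, and (8) is at least $\mathbb E[\lambda_\ell I]$.

Now sum over her orders, and let $A$ be the energy she receives by period $k$. Her expected surplus is at most
$$\mathbb E[U(A)-\lambda_kA]\le\mathbb E\max_{a\ge0}\{\hat U(a)-\lambda_ka\},$$
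and the right side equals (4).

Suppose she is truth-telling. Her refund levels are distinct, so her filled orders are those indexed $1,\dots,j$ for some $j\ge0$. Her utility is $U(q_j)=\hat U(q_j)$. Each order $i$ therefore returns $v_i$ per kWh, either as utility or as a refund. Her surplus is $\sum_i(q_i-q_{i-1})(v_i-p(k,v_i))$, which is (4). ■

For Corollary 2, the equilibrium conditions are Theorems 2 and 3. Since $U\le\hat U$, any division of $u$ kWh among the consumers with deadline $k$ has total utility at most $g_k(u)$, computed from the truthful book. So no causal allocation exceeds $W^{\rm bat}$. Under $\pi^*$, total utility equals the value of the filled orders, and Theorem 1 applies. ■

## Appendix D: Proof of Theorem 4

Rescale money so that $c_0=4$, and suppose the conclusion fails at $k$. For a history $h=(s_1,\dots,s_k)$, put $P_h(i)=\mathbb P(s_{k+1}<i\mid h)$. Let $\ell$ be the smallest positive integer for which $P_h(\ell)$ is not constant over nonzero histories.

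Call two histories *linked* if, for some $0\le j<k$, they have the same positive sum $s_{j+1}+\dots+s_k$. A history whose last nonzero entry is $i$ is linked to $(0,\dots,0,i)$. This is linked to $(0,\dots,0,i-1,1)$, which is linked to $(0,\dots,0,1)$. Links therefore connect all nonzero histories.

It follows that there are linked histories $h^+,h^-$ and a number $a$ with
$$P_{h^-}(\ell)<a<P_{h^+}(\ell).$$
Let $j$ be the index of their link and $\sigma\ge1$ their common sum. Consider the following book, in which the first class is absent if $j=0$.

| Class | $(j,3)$ | $(k,2)$ | $(k,a)$ | $(k+1,1)$ |
|---|---|---|---|---|
| Quantity | $j\bar s$ | $\sigma-1$ | $1$ | $\ell$ |

Suppose first that the supplier is told a nonzero history $h$ in advance. The $i$th kWh delivered to class $(k+1,1)$ by period $k$ adds $P_h(\ell-i+1)$ to conditional expected welfare. For $i\ge2$, the minimality of $\ell$ gives
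$$P_h(\ell-i+1)=P_{h^-}(\ell-i+1)<a.$$
This informed supplier buys no firm energy and gives all supply through period $j$ to class $(j,3)$. It allocates the supply of periods $j+1,\dots,k$ in the following order:

1. class $(k,2)$;
2. class $(k,a)$ and the first kWh of class $(k+1,1)$, in decreasing order of $a$ and $P_h(\ell)$;
3. the rest of class $(k+1,1)$.

The comparison in item 2 affects the outcome only if $s_{j+1}+\dots+s_k=\sigma$. In that case, $h$ is the history observed when the $\sigma$th of these kWh arrives, followed by zeros. A causal supplier can make the comparison using that padded history, and so attains the informed optimum after every $h$. Since every history has positive probability, every optimal policy must do the same.

After both $h^+$ and $h^-$, an optimal policy has thus delivered exactly $\sigma$ kWh to deadlines $k$ and $k+1$. Class $(k,a)$ must be unserved after $h^+$ and fully served after $h^-$. Under a priority policy, however, these $\sigma$ kWh are the same in both cases: they are the first $\sigma$ kWh of the list restricted to those deadlines. Hence no priority policy is optimal. ■

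## Appendix E: Auxiliary Independent Supplies

Assume (5). Let $m=(m_t)$ be a sequence of independent, bounded, nonnegative inflows, with partial sums $M_t$. Let $S_t$ denote the partial sums of the real supply. With $s$ replaced by $m$, recursion (2) becomes
$$
\begin{aligned}
V^m_t(y)&=\mathbb E\,\Phi^m_t(y+m_t),\\
\Phi^m_t(w)&=\max\{g_t(u)-H_t(a)+V^m_{t+1}(y'):\ u,a,y'\ge0,\ u+y'=w+a\},
\end{aligned}\tag{9}
$$
for $y,w\ge0$. Both functions are $c_0$-Lipschitz. Write $W(m)=V_1^m(0)$. We use two facts.

- **(E1)** A battery operator with inflows $m$ earns at most $W(m)$, provided each $m_t$ is independent of the information available before period $t$. This is the upper bound in Appendix A.
- **(E2)** $|W(m)-W(m')|\le c_0\sum_{t\le N}\mathbb E|m_t-m_t'|$, for any coupling of each pair $(m_t,m'_t)$. This follows from (9) by backward induction in the supremum norm.

**Lemma 2** (Advance commitment). Suppose that in period $t$ the supplier knows $m_1,\dots,m_{\sigma(t)}$, where $\sigma(t)\ge t$ is deterministic and may exceed $N$. Suppose also that $M_N\le\bar M$ surely. Let $\mathcal E$ be the event that
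$$M_t\le S_t\le M_{\sigma(t)}\quad\text{for all }t\le N.$$
Then $W^*\ge W(m)-c_0\bar M\,\mathbb P(\mathcal E^c)$.

*Proof.* Simulate the policy of Theorem 1 for the supply $m$. Identify its period-$t$ inflow with the interval $[M_{t-1},M_t)$. Each point of this interval is either spilled or assigned to an order with deadline at least $t$. The assignment depends only on $m_1,\dots,m_t$. Inflows after period $N$ are spilled.

Identify real supply with the half-line in the same way. When a point of real supply arrives, deliver it to the order assigned to that point, provided the assignment is known and not yet honored. Otherwise spill it. Make the same firm purchases and firm deliveries as the simulation. In period $t$, also buy any energy needed to honor the remaining assignments in $[M_{t-1},M_t)$.

The same orders are filled as in the simulation, all on time. On $\mathcal E$, every point arrives when its assignment is already known and no later than it is needed, so nothing extra is bought. Off $\mathcal E$, the extra cost is at most $c_0\bar M$. ■

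## Appendix F: Proof of Theorem 5

The idea is to cut independent closed loops out of the chain, and conversely to rebuild the chain from such loops. Both operations are causal and, with high probability, change cumulative supply by $O(\log N)$.

If $\psi\equiv0$, Theorem 1 applies. Otherwise, let $\bar s=\max\psi>0$. Let $o$ be the initial state $z_0$, and let $\mathcal Z$ be its cyclic class. We extend the chain beyond period $N$ when convenient.

*Step 1: Random words.* Choose a large multiple $\tau$ of the period and a number $\delta\in(0,1)$ with two properties. From every state of $\mathcal Z$, a path of $\tau$ periods ends at $o$ with probability at least $\delta$. It also produces at least $\bar s$ kWh with probability at least $\delta$.

The chain can then be generated by i.i.d. *letters*. A letter specifies a path of $\tau$ periods from each state of $\mathcal Z$, with the correct law. With probability $\delta$ the letter is marked as a *reset*, in which case all of its paths end at $o$. After observing a path, the supplier can sample the rest of its letter from the conditional law. We may therefore assume that each letter is known once its periods have elapsed.

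Let $n=\lceil2\delta^{-2}\ln N\rceil$. A *word* consists of $n$ independent letters and generates a *block* of $n\tau$ periods. A block produces at most $B=n\tau\bar s$ kWh. Let $S_{(j)}$ be the supply in the first $j$ blocks.

For a string of letters $\alpha$ and a starting state $z$, write $e(z,\alpha)$ for the energy produced and $z\cdot\alpha$ for the final state. The *loop energy* of a word $\gamma$ is
$$e^\circ(\gamma)=e(o\cdot\gamma,\gamma)\in[0,B].$$

*Step 2: A swap.* Call a pair of words $(\alpha,\beta)$ *good* if both have a reset at some common position. Let $i$ be the first such position, and define
$$T(\alpha,\beta)=(\alpha_{\le i}\beta_{>i},\ \beta_{\le i}\alpha_{>i}).$$
On other pairs, let $T$ be the identity. The map $T$ is an involution that preserves goodness. It also preserves the law of two independent words, because given $i$ and the two prefixes, the two suffixes are i.i.d. Two independent words fail to be good with probability $(1-\delta^2)^n\le N^{-2}$.

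If $(\alpha,\beta)$ is good and $T(\alpha,\beta)=(\alpha',\gamma)$, then for every $z\in\mathcal Z$,
$$e(z,\alpha\beta)=e(z,\alpha')+e^\circ(\gamma),\qquad z\cdot\alpha\beta=z\cdot\alpha'.\tag{10}$$
Indeed, the middle portion $\alpha_{>i}\beta_{\le i}$ of $\alpha\beta$ starts and ends at $o$, and deleting it leaves $\alpha'$. Since $o\cdot\gamma=o\cdot\alpha_{>i}$, the energy of this portion is
$$e(o,\alpha_{>i})+e(o\cdot\alpha_{>i},\beta_{\le i})=e^\circ(\gamma).$$

*Step 3: An upper bound on $W^{\rm bat}$.* Let $\alpha_0,\gamma_1,\gamma_2,\dots$ be independent words. Reveal $\alpha_0$ initially, and reveal $\gamma_j$ at the start of block $j$. Define inflows $m'$ by placing $e^\circ(\gamma_j)$ in the first period of block $j$, with an additional $B$ in period 1. All other inflows are zero.

Set $(\beta_j,\alpha_j)=T(\alpha_{j-1},\gamma_j)$. By induction, $\beta_1,\dots,\beta_j,\alpha_j$ are independent words. The $\beta_j$ therefore generate a copy of the chain, and each block of the copy is known at its start.

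With probability at least $1-1/N$, the first $N$ pairs are good. Since $T(\beta_j,\alpha_j)=(\alpha_{j-1},\gamma_j)$, repeated use of (10) then shows that the copy satisfies
$$S_{(j)}\le e(o,\beta_1\cdots\beta_j\alpha_j)=e(o,\alpha_0)+\sum_{l\le j}e^\circ(\gamma_l)\le B+\sum_{l\le j}e^\circ(\gamma_l).$$
On this event, the cumulative inflow of $m'$ dominates the cumulative supply of the copy in every period.

An operator with inflows $m'$ can thus imitate any battery policy on the copy, buying any missing energy. Energy is missing with probability at most $1/N$, and at most $NB$ kWh are missing in total. By (E1),
$$W^{\rm bat}\le W(m')+c_0B.\tag{11}$$

*Step 4: A lower bound on $W^*$.* Now let $\beta_1,\beta_2,\dots$ be the words of the real chain. The supplier draws an independent word $\alpha_0$ and computes $(\alpha_j,\gamma_j)=T(\alpha_{j-1},\beta_j)$ at the end of block $j$. By induction, $\gamma_1,\dots,\gamma_j,\alpha_j$ are independent words. Put $G_j=\sum_{l\le j}e^\circ(\gamma_l)$.

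If the first $j$ pairs are good, (10) gives
$$e(o,\alpha_0)+e(o\cdot\alpha_0,\ \beta_1\cdots\beta_j)=e(o,\alpha_j)+G_j.$$
The paths from $o\cdot\alpha_0$ and from $o$ merge at a reset in $\beta_1$, so the second term on the left is within $B$ of $S_{(j)}$. Hence
$$|S_{(j)}-G_j|\le2B.\tag{12}$$

Let $d=\lceil10\tau/\delta\rceil$. In $d$ consecutive blocks, the number of letters that produce at least $\bar s$ kWh stochastically dominates a binomial variable with mean $dn\delta\ge10n\tau$. By the Chernoff bound, these blocks produce less than $5B$ with probability at most $\exp(-10n\tau/8)\le N^{-2}$. So, with probability at least $1-2/N$, both (12) and
$$S_{(j+d)}\ge S_{(j)}+5B\tag{13}$$
hold for all $0\le j<N$.

Define independent inflows $m$ by placing $3B$ in the first period of block $d+1$, and $e^\circ(\gamma_l)$ in the first period of block $d+1+l$ for each $l\ge1$. All other inflows are zero. We check that (12) and (13) imply the event $\mathcal E$ of Lemma 2.

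- During block $j+1$, the supplier knows the inflows through block $d+1+j$. Their total is $3B+G_j\ge S_{(j)}+B\ge S_{(j+1)}$.
- In the first $d$ blocks, $M_t=0$. For $t$ in block $d+1+j$, we have $M_t=3B+G_j\le S_{(j)}+5B\le S_{(j+d)}\le S_t$.

Since $M_N\le4NB$, Lemma 2 gives
$$W^*\ge W(m)-8c_0B.\tag{14}$$

*Step 5: Comparison.* The variables $m_t$ and $m'_t$ have the same law, except in the first periods of blocks $1,\dots,d+1$. There they differ by at most $2B$ in block 1, by at most $B$ in each of blocks $2,\dots,d$, and by at most $3B$ in block $d+1$. By (E2), $W(m')-W(m)\le(d+4)c_0B$. Together with (11) and (14), this gives
$$W^{\rm bat}-W^*\le(d+13)\,c_0\,\tau\bar s\,\lceil2\delta^{-2}\ln N\rceil .$$
The numbers $d,\tau,\delta,\bar s$ depend only on the chain and $\psi$. ■

## Appendix G: Proof of Theorem 6

Let $m_j=\sum_i\xi_{j,i}$, with $m_j=0$ for $j\le0$, and let $\tilde m_t=m_{t-L}$. Then $M_{t-L}\le S_t\le M_t$ surely.

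By the second inequality, an operator with inflows $m$ can imitate any battery policy for $s$. So (E1) gives $W^{\rm bat}\le W(m)$. Lemma 2, applied to $\tilde m$ with $\sigma(t)=t+L$, gives $W^*\ge W(\tilde m)$. It remains to bound the cost $W(m)-W(\tilde m)$ of delaying all inflows.

We may assume $\bar m>0$. Put $B=L\bar m$ and $n=\lceil\log_2(16N)\rceil$. In the sums below, all summands are independent. Write $X\approx Y$ if the laws of $X$ and $Y$ are within $2^{-n}$ in total variation. Let $\Gamma$ be a sum of $n$ uniform variables on $[0,2B]$.

**Lemma 3.** For every random variable $X\in[0,B]$, there is $Y\in[0,(2n-1)B]$ such that $X+Y\approx\Gamma$.

*Proof.* Let $\mu$ be the law of $X$ plus a uniform variable on $[0,B]$. It is supported on $[0,2B]$ and has density at most $1/B$. The uniform law on $[0,2B]$ therefore equals $\frac12\mu+\frac12\rho$ for some probability law $\rho$ on $[0,2B]$.

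Expand the $n$th convolution power of this mixture. Every term other than $2^{-n}\rho^{*n}$ contains a factor $\mu$. Each such term is thus a multiple of the law of $X$ convolved with a law on $[0,(2n-1)B]$. Let $Y$ have the normalized mixture of the latter laws. ■

For $0\le t\le N$, use Lemma 3 to choose $Y_t$ with
$$m_{t-L+1}+\dots+m_t+Y_t\approx\Gamma,$$
and put $R_t=Y_t+\Gamma\in[0,(4n-1)B]$.

For $t\ge1$, let $Z_t=m_{t-L+1}+\dots+m_{t-1}$, and choose $Y'_t$ with $Z_t+Y'_t\approx\Gamma$. Then
$$
\begin{aligned}
m_t+R_t&\approx(m_t+Z_t+Y_t)+Y_t'\approx\Gamma+Y'_t,\\
m_{t-L}+R_{t-1}&\approx(m_{t-L}+Z_t+Y_{t-1})+Y'_t\approx\Gamma+Y'_t.
\end{aligned}
$$
So $m_t+R_t$ and $\tilde m_t+R_{t-1}$ are within $4\cdot2^{-n}$ in total variation. Both lie in $[0,4nB]$. The expectations of any $c_0$-Lipschitz function of them therefore differ by at most
$$\varepsilon=16\,nBc_0\,2^{-n}\le nBc_0/N.$$

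We prove by backward induction that, for all $y\ge0$,
$$V^m_t(y)\le\mathbb E\,V^{\tilde m}_t(y+R_{t-1})+(N+1-t)\varepsilon.\tag{15}$$
This is trivial for $t=N+1$. Suppose it holds for $t+1$. If $(u,a,y')$ is feasible at $w$ in (9), then $(u,a,y'+R_t)$ is feasible at $w+R_t$. Hence
$$\Phi^m_t(w)\le\mathbb E\,\Phi_t^{\tilde m}(w+R_t)+(N-t)\varepsilon.$$
It follows that
$$
\begin{aligned}
V_t^m(y)&\le\mathbb E\,\Phi^{\tilde m}_t(y+m_t+R_t)+(N-t)\varepsilon\\
&\le\mathbb E\,\Phi^{\tilde m}_t(y+R_{t-1}+\tilde m_t)+(N+1-t)\varepsilon,
\end{aligned}
$$
which is (15).

Finally, take $t=1$ and $y=0$. Since $V_1^{\tilde m}$ is $c_0$-Lipschitz,
$$W(m)-W(\tilde m)\le c_0\,\mathbb ER_0+N\varepsilon\le5nBc_0.\qquad\blacksquare$$

## References

[1] E. Bitar and Y. Xu, "Deadline differentiated pricing of deferrable electric loads," *IEEE Trans. Smart Grid*, vol. 8, no. 1, 2017. arXiv:1407.1601.

[2] H.-P. Chao and R. Wilson, "Priority service: Pricing, investment, and market organization," *American Economic Review*, vol. 77, no. 5, 1987.

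[3] T. W. Gedra and P. P. Varaiya, "Markets and pricing for interruptible electric power," *IEEE Trans. Power Systems*, vol. 8, no. 1, 1993.

[4] Y. Xu, F. Pan, and L. Tong, "Dynamic scheduling for charging electric vehicles: A priority rule," arXiv:1602.00372, 2016.

[5] F. Fu and M. van der Schaar, "Structural solutions for cross-layer optimization of wireless multimedia transmission," arXiv:0905.4087, 2009.

[6] M. Jeon, L. Tong, and Q. Zhao, "Joint scheduling of deferrable and nondeferrable demand with colocated stochastic supply," arXiv:2507.09794, 2025.

[7] M. Pinedo, "Stochastic scheduling with release dates and due dates," *Operations Research*, vol. 31, no. 3, 1983.

[8] I-H. Hou and P. R. Kumar, "Scheduling heterogeneous real-time traffic over fading wireless channels," arXiv:0908.0587, 2009.

[9] D. M. Topkis, "Optimal ordering and rationing policies in a nonstationary dynamic inventory model with n demand classes," *Management Science*, vol. 15, no. 3, 1968.

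[10] P. Q. Hanser, "Resource adequacy with renewables and storage, Part I: An exact decomposition of loss-of-load hours and expected energy not served," arXiv:2611.41248, 2026.

[11] T. Wang and B. L. Toktay, "Inventory management with advance demand information and flexible delivery," *Management Science*, vol. 54, no. 4, 2008.

[12] A. Nayyar, J. Taylor, A. Subramanian, K. Poolla, and P. Varaiya, "Aggregate flexibility of a collection of loads," in *Proc. IEEE Conf. Decision and Control*, 2013.

[13] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 43, 1978.

[14] L. C. G. Rogers and J. W. Pitman, "Markov functions," *Annals of Probability*, vol. 9, no. 4, 1981.
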